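# Mode by mode finite time identification of explosive linear dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which explosive modes of a linear dynamical system have been learned by least squares after $T$ steps of one trajectory. For diagonalizable systems the answer is given, at every $T$, by a deterministic optimization over subsets of the spectrum that rewards large eigenvalues and penalizes close pairs. Up to polynomial factors, the error on a mode is $e^{-h}$, where $h$ is the drop in the optimum when that mode is removed. The explosive eigenvalues of the estimate follow the optimal subset with logarithmic discrepancy. These results need no burn-in time, regularity or spectral gap. For Gaussian noise and polynomially separated eigenvalues, no estimator has a better exponent. When $T$ is proportional to the dimension, the modes are learned in the order in which a Hele-Shaw flow from infinity floods them. This yields a sharp threshold below which least squares is inconsistent for regular, purely explosive systems.

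## 1 Introduction

One trajectory of the system $X_{t+1}=AX_t+\eta_{t+1}$, with $X_t\in\mathbb R^d$, can reveal $A$ with exponential accuracy when its eigenvalues lie outside the unit circle. It does not reveal all of $A$ at once. We ask which explosive modes ordinary least squares (OLS) has learned at a given time $T$, and how accurately. Early times matter here, because an unstable system cannot be left running for long.

Finite time guarantees for non-explosive systems are well developed [SMT+18, JP20]. Instance-optimal bounds are now available for stable systems and for many trajectories [ZT26]. For one explosive trajectory, the bounds of Faradonbeh, Tewari and Michailidis [FTM18] and of Sarkar and Rakhlin [SR19] require $A$ to be *regular*, meaning that every explosive eigenvalue has geometric multiplicity one. Without regularity OLS is inconsistent [Nie08, PM13, SR19], for instance at $A=1.1I$.

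The explosive bound of [SR19] is proportional to $\|A^{-T}\|/\phi_{\min}(A)$, where $\phi_{\min}$ measures the conditioning of a Krylov matrix. It applies after a burn-in time that also depends on $\phi_{\min}$. It therefore does not describe the period in which some modes are known and others are not. Zhang, Nakahira and Qu [ZNQ24] recover a $k$-dimensional unstable subspace after a time governed by the product of all pairwise eigenvalue gaps, which can be of order $k^2$. That result is also a sufficient condition for learning all the explosive modes together.

The closest precedent for our answer is in numerical analysis. Kuijlaars [Kui00] asked which eigenvalues of a Hermitian matrix the Lanczos method finds. He answered asymptotically, using the constrained energy problem of [Rak96, DS97]; see [BGV10] for rational Krylov methods. We borrow that viewpoint. In our problem fresh noise enters at every step, the spectrum is complex, and $T$ may exceed $d$. The noise replaces the logarithmic kernel by the Green function of the exterior of the unit disc, and the number of modes found becomes part of the optimization. The limiting problem is a partial balayage, a weak form of Hele-Shaw flow [GS94].

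Our proofs also use the forward representation of an explosive process [And59, Nie08, PM13], the companion form of least squares [Sch10], the maximal volume idea [GT01], and the counting of eigenvalues through log-determinants, as in [BYY14].

## 2 Contributions

We analyze OLS for every horizon $T\ge1$, allowing stable, marginally stable, explosive and repeated eigenvalues together.

- We give matching upper and lower bounds on the error in each eigendirection (Theorem 1). The exponent is an explicit function of the spectrum. The remaining factors are polynomial in $d$, $T$, $\|A\|$, $1/\delta$ and the eigenvector condition number. The exponent is locally minimax (Proposition 4.1).
- We locate the explosive spectrum of the estimate (Theorem 2). Its smoothed eigenvalue counts agree with those of a deterministic subset of the true spectrum up to a logarithmic error.
- We identify the limit as $T/d\to\tau$ (Theorem 3). The order of learning is in general not the order of the moduli.
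- We find the exact threshold for consistency in that limit (Corollary 5.1). For a regular perturbation of $1.1I$ of norm $0.01$, the error stays of constant order until $T\approx34.7\,d$ and is exponentially small afterwards.

## 3 Notation and Definitions

Let $A\in\mathbb R^{d\times d}$ with $d\ge2$, and let $X_0=0$. We observe $X_1,\dots,X_{T+1}$. Put
$$\mathbf X=[X_1,\dots,X_T],\qquad \tilde{\mathbf X}=[X_2,\dots,X_{T+1}],\qquad E=[\eta_2,\dots,\eta_{T+1}].$$
The OLS estimate, its error and the sample covariance are
$$\hat A=\tilde{\mathbf X}\mathbf X^+,\qquad \Delta=\hat A-A=E\mathbf X^+-A(I-\mathbf X\mathbf X^+),\qquad Y_T=\mathbf X\mathbf X'. \tag{1}$$
Here $+$, $'$ and $*$ denote pseudoinverse, transpose and adjoint. Norms are Euclidean or operator norms. The letter $C$ denotes universal constants, and $\delta\in(0,1)$.

**Assumption 1.** The entries of $\eta_1,\eta_2,\dots$ are i.i.d. with mean zero and variance one. Their density $f$ satisfies $\int|f(x+s)-f(x)|\,dx\le b|s|$ for all $s$.

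This covers Gaussian, uniform and Laplace noise. No higher moments are needed.

**Assumption 2.** $A=P^{-1}\operatorname{diag}(\lambda_1,\dots,\lambda_d)P$, and the columns $v_j$ of $P^{-1}$ have unit length.

Both assumptions hold throughout. Let $\kappa=\|P\|\|P^{-1}\|$. The rows $P_j$ of $P$ satisfy $1\le\|P_j\|\le\kappa$. Let $\Omega=\{z\in\mathbb C:|z|>1\}$, and call $j$ *explosive* if $\lambda_j\in\Omega$.

| Symbol | Definition |
|---|---|
| $L$ | $dT\kappa(2+\lVert A\rVert)(1+b)$ |
| $\theta(z)$, $\theta_j$ | $\sqrt{(\lvert z\rvert^2-1)_+}$, and $\theta(\lambda_j)$ |
| $m(z)$ | $(\lvert z\rvert+1)/(\lvert z\rvert-1)$ |
| $g(z,w)$ | $\log\left\lvert\frac{z\bar w-1}{z-w}\right\rvert=\frac12\log\left(1+\frac{\theta(z)^2\theta(w)^2}{\lvert z-w\rvert^2}\right)$ on $\Omega^2$, and $0$ elsewhere |
| $G\mu(z)$ | $\int g(z,w)\,d\mu(w)$ |

*Table 1: Notation. The kernel $g\ge0$ is the Green function of $\Omega$.*

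**Definition 1 (Ground state).** For $S\subset\{1,\dots,d\}$ let
$$\Phi_T(S)=T\sum_{j\in S}\log^+|\lambda_j|-\sum_{i,j\in S,\ i<j}g(\lambda_i,\lambda_j).$$
A *ground state* is a maximizer of $\Phi_T$ consisting of explosive indices. The *exponent* of mode $j$ is
$$h_j=\max_S\Phi_T(S)-\max_{S\not\ni j}\Phi_T(S)\ \ge0 .$$

Let $U_S(z)=T\log^+|z|-\sum_{i\in S}g(z,\lambda_i)$. Adding $i\notin S$ to $S$ changes $\Phi_T$ by $U_S(\lambda_i)$. Hence a ground state $S$ has distinct eigenvalues and satisfies
$$U_{S\setminus j}(\lambda_j)\ge0\quad(j\in S),\qquad U_S(\lambda_i)\le0\quad(i\notin S). \tag{2}$$

**Definition 2 (Tame variable).** A random variable $Z\ge0$ is *tame* if $\mathbb EZ^{1/C}\le L^C$ for a universal $C\ge1$. We write $x\lesssim y$ if $x\le Zy$ almost surely for some tame $Z$. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

By Markov's inequality, a tame variable is at most $(L/\delta)^C$ with probability at least $1-\delta$. Products of boundedly many tame variables are tame by Cauchy–Schwarz. Sums of $L^C$ uniformly tame variables are tame by subadditivity of $x^{1/C}$. If the $Z_z$ are uniformly tame and $\nu$ is a deterministic probability measure, then Jensen's inequality shows that
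$$\exp\int\log Z_z\,d\nu(z)\quad\text{is tame.} \tag{3}$$

Our main probabilistic tool is the following bound, proved in Section 8.

**Proposition 3.1.** Let $F=F_1/F_2$, where $F_1$ and $F_2\not\equiv0$ are fixed complex polynomials in the entries of $X_1,\dots,X_{T+1}$, of degree at most four in each single entry. Then $\|\nabla F\|\lesssim|F|$, uniformly in the coefficients.

## 4 Main Results

We first treat individual modes, then the spectrum of $\hat A$, and then the high-dimensional limit.

**Theorem 1.** For every $T\ge1$, the following hold with probability at least $1-\delta$.

- For every $j$,
$$(\delta/L)^Ce^{-h_j}\le\|(\hat A-A)v_j\|\le(L/\delta)^Ce^{-h_j}.$$
- The same two bounds hold for $\|\hat A-A\|$, with $\min_jh_j$ in place of $h_j$.
- For every $j$, the matrix $\hat A$ has an eigenvalue within $(L/\delta)^Ce^{-h_j}$ of $\lambda_j$.

**Remark 1.** Definition 1 gives
$$T\log^+|\lambda_j|-\sum_{i\ne j}g(\lambda_i,\lambda_j)\le h_j\le T\log^+|\lambda_j|.$$
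For regular $A$ the first inequality becomes an equality once $T$ is large. If $\lambda_j$ is repeated, then $h_j=0$ for all $T$, since one copy can replace another. The regular and irregular cases of [SR19] are thus the two extremes of one formula.

*Proof.* Define the Cauchy matrix
$$K_{ij}=\theta_i\theta_j\frac{(\lambda_i\bar\lambda_j)^T}{\lambda_i\bar\lambda_j-1}$$
for explosive $i,j$, with all other entries zero. By Cauchy's determinant formula, its principal minor on a set $S$ of explosive indices is $e^{2\Phi_T(S)}$. Propositions 8.1, 9.1 and 7.1 give, in this order,
$$\|\Delta v_j\|^2\asymp v_j^*(I+Y_T)^{-1}v_j\asymp[(I+K)^{-1}]_{jj}\asymp e^{-2h_j}. \tag{4}$$
A union bound proves the first claim. The second follows from
$$\max_j\|\Delta v_j\|\le\|\Delta\|\le\kappa\sqrt d\,\max_j\|\Delta v_j\|.$$

For the third, fix $j$ and let $\rho=(L/\delta)^{C_1}e^{-h_j}$ with $C_1$ large. If $\rho>1/(2T)$, the claim follows, with a larger constant, from $\|\hat A\|\lesssim1$. Otherwise $h_j\ge1$, so $|\lambda_j|\ge1+1/T$. Then $m(z)\le1+4T$ on the circle $|z-\lambda_j|=\rho$.

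Let $R(z)=(z-\hat A)^{-1}$ and $\psi(z)=P_jR(z)\Delta v_j$. We have
$$(z-\lambda_j)P_jR=P_j(I+\Delta R),$$
and Proposition 10.1 gives $\|\Delta R(z)\|\lesssim m(z)$. Hence $|\psi(z)|\lesssim e^{-h_j}/\rho$ at each point of the circle. By (3), the average of $\log|\psi|$ over the circle is negative with probability at least $1-\delta$.

If the closed disc contained no eigenvalue of $\hat A$, then $\psi$ would be analytic there with $\psi(\lambda_j)=-1$. That average would then be nonnegative, a contradiction. A union bound over $j$ completes the proof. ∎

The next proposition shows that every estimator suffers the loss caused by the other eigenvalues. It is proved in Section 12.

**Proposition 4.1.** Let the noise be Gaussian, and suppose that $\gamma=\min(1,\min_{i\ne k}|\lambda_i-\lambda_k|)>0$. Let $\mathcal B$ be the set of real matrices within distance $(\gamma/L)^{C_0}$ of $A$, where $C_0$ is a large universal constant. Each $M\in\mathcal B$ has exactly one eigenvalue $\lambda_j(M)$ within $\gamma/2$ of $\lambda_j$, and its exponent differs from $h_j$ by at most $2$. For every $j$ and every estimator $\check A$, some $M\in\mathcal B$ satisfies
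$$\mathbb P_M\Big(\operatorname{dist}\big(\lambda_j(M),\operatorname{spec}\check A\big)\ge(\gamma/L)^Ce^{-h_j}\Big)\ge\frac23 .$$

Theorem 1 leaves open whether the modes with $h_j=0$ are at least roughly visible among the eigenvalues $\hat\lambda_1,\dots,\hat\lambda_d$ of $\hat A$. We show that, outside the unit circle, OLS sees essentially only the ground state.

Call a nonzero real function $\chi\in C^2(\mathbb C)$ a *test function* if it vanishes near the closed unit disc and is constant near infinity. Write $\nabla^2$ for the Laplacian, and put $s_\chi=\|\nabla^2\chi\|_\infty/\|\nabla^2\chi\|_1$.

**Theorem 2.** For every $T\ge1$, ground state $S$ and test function $\chi$, with probability at least $1-\delta$,
$$\Big|\sum_{i=1}^d\chi(\hat\lambda_i)-\sum_{j\in S}\chi(\lambda_j)\Big|\le C\|\nabla^2\chi\|_1\log\frac{L(1+s_\chi)}{\delta}.$$

For a fixed bump rescaled to width $\varepsilon\le1$, the right side is $O(\log(L/\varepsilon\delta))$, while each sum can be of order $d$.

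*Proof.* Let $N$ be the $T\times T$ shift, with $Ne_t=e_{t+1}$ for $t<T$ and $Ne_T=0$. Put $\Pi=\mathbf X^+\mathbf X$ and $c=\mathbf X^+X_{T+1}$. The nonzero eigenvalues of $\hat A$, with multiplicity, are those of
$$H=\mathbf X^+\tilde{\mathbf X}=\Pi N+ce_T'.$$
Define the rational functions
$$\varphi(z)=\frac{\det(z-H)}{\det(z-\Pi N)},\qquad B_S(z)=\prod_{j\in S}\frac{z-\lambda_j}{\bar\lambda_jz-1}. \tag{5}$$
Both are finite and nonzero at infinity. Since $\|\Pi N\|\le1$, neither has a pole in $\Omega$. Their zeros in $\Omega$ are, respectively, the explosive eigenvalues of $\hat A$ and the $\lambda_j$ with $j\in S$.

With integrals taken against area, we have $\int\nabla^2\chi=0$ and
$$\frac1{2\pi}\int\nabla^2\chi(z)\log|z-w|=\chi(w)-\chi(\infty).$$
Setting $\beta=1+\|c\|$, we obtain
$$\sum_i\chi(\hat\lambda_i)-\sum_{j\in S}\chi(\lambda_j)=\frac1{2\pi}\int\nabla^2\chi\,\log\Big|\frac{\varphi}{\beta B_S}\Big|.$$

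Let $n(z)=m(z)+\sum_{j\in S}|z-\lambda_j|^{-1}$. Propositions 10.2 and 10.3 give
$$\bigg|\log\Big|\frac{\varphi(z)}{\beta B_S(z)}\Big|\bigg|\le\log Z_z+3\log n(z)$$
with $Z_z$ uniformly tame. Integrate this against the probability measure $\nu$ with density $|\nabla^2\chi|/\|\nabla^2\chi\|_1\le s_\chi$. The first term is controlled by (3). For the second,
$$\int\log n\,d\nu\le2\log\int n^{1/2}\,d\nu\le2\log\big(Cd(1+s_\chi)\big),$$
because $(|z|-1)^{-1/2}$ and $|z-\lambda_j|^{-1/2}$ have integrable singularities. ∎

Now consider a sequence of systems with a fixed noise law, $d\to\infty$ and $T/d\to\tau\in(0,\infty)$.

**Assumption 3.** The norms $\|A\|$ are bounded, $\log\kappa=o(d)$, and $\frac1d\sum_j\delta_{\lambda_j}$ converges weakly to a measure $\sigma$. Moreover, with $i,j$ ranging over explosive indices,
$$\omega(\varepsilon):=\limsup_{d\to\infty}\max_j\frac1d\sum_{i\ne j}\log^+\frac{\varepsilon}{|\lambda_i-\lambda_j|}\longrightarrow0\qquad\text{as }\varepsilon\downarrow0 .$$

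The last condition excludes strong clustering. Conditions of this kind are also used for Krylov methods [DS97, Kui00].

**Theorem 3.** Under Assumption 3 there is a unique measure $\mu_\tau$ on $\Omega$ such that
$$0\le\mu_\tau\le\sigma,\qquad u_\tau:=\tau\log^+|z|-G\mu_\tau\ge0,\qquad \mu_\tau=\sigma\ \text{ on }\{u_\tau>0\}. \tag{6}$$
The function $u_\tau$ is continuous in $z$ and nondecreasing in $\tau$. The following limits hold in probability.

- The errors satisfy
$$\max_j\Big|\frac1d\log\|(\hat A-A)v_j\|+u_\tau(\lambda_j)\Big|\to0 .$$
- For every test function $\chi$,
$$\frac1d\sum_i\chi(\hat\lambda_i)\to\int\chi\,d\mu_\tau .$$

*Proof.* Proposition 11.1 establishes the assertions about (6). It also shows that $\max_j|h_j/d-u_\tau(\lambda_j)|\to0$ and that the ground states converge to $\mu_\tau$ on $\Omega$. Since $\log L=o(d)$, Theorems 1 and 2 with $\delta=1/d$ give the two limits. ∎

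Conditions (6) describe a Hele-Shaw flow. A volume $\tau$ of fluid is injected at infinity into a medium with capacity $\sigma$, and the unit circle acts as a drain. The measure $\mu_\tau$ is the fluid retained, and $\{u_\tau>0\}$ is the flooded region. A mode has a positive limiting exponent exactly when it is flooded.

For example, suppose $\sigma$ is rotation invariant. For $z\in\Omega$, the average of $g(z,\cdot)$ over $|w|=s>1$ is $\log\min(|z|,s)$. So (6) is solved by
$$u_\tau(z)=\int_1^{|z|}\big(\tau-\sigma(|w|>s)\big)_+\frac{ds}{s}.$$
In this case OLS finds the explosive modes in decreasing order of modulus, asymptotically one per time step. Without rotation invariance, much of the fluid can drain away before the spectrum is filled.

## 5 Inconsistency of OLS for Regular Systems

Systems satisfying Assumption 3 are regular for large $d$. They can still fail as irregular systems do, long after the Gramian $\sum_{t\le T}A^tA^{t\prime}$ has become exponentially large in every direction.

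**Corollary 5.1.** In addition to Assumption 3, suppose that $\|A^{-1}\|\le1/a_0$ for a fixed $a_0>1$, and that $\max_j\operatorname{dist}(\lambda_j,\operatorname{supp}\sigma)\to0$. Define
$$\tau_c=\max_{z\in\operatorname{supp}\sigma}\frac{G\sigma(z)}{\log|z|}.$$

- If $\tau>\tau_c$, then in probability
$$\frac1d\log\|\hat A-A\|\to-\min_{z\in\operatorname{supp}\sigma}\big(\tau\log|z|-G\sigma(z)\big)<0 .$$
- If $\tau<\tau_c$ and $\varepsilon>0$, then with probability tending to one a positive fraction of the eigenvalues of $\hat A$ have modulus below $1+\varepsilon$, and $\|\hat A-A\|\ge a_0-1-\varepsilon$.

*Proof.* If $\tau>\tau_c$, then $\tau\log|z|-G\sigma$ is positive on $\operatorname{supp}\sigma$. By the minimum principle it is nonnegative on $\Omega$. Thus $\mu_\tau=\sigma$, and the first limit in Theorem 3 gives the claim.

If $\tau<\tau_c$, then $\sigma$ violates (6), so $\mu_\tau(\Omega)<1$. Apply the second limit to a test function $0\le\chi\le1$ that equals one on $|z|\ge1+\varepsilon$. This gives the claim about the eigenvalues. A unit eigenvector $x$ for any such eigenvalue satisfies
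$$\|\Delta x\|\ge\|Ax\|-\|\hat Ax\|\ge a_0-1-\varepsilon. \qquad ∎$$

Consider $A=aI+\epsilon O$, where $O$ is the cyclic permutation matrix, $\epsilon>0$ and $a-\epsilon>1$. This matrix is normal, and its eigenvalues are equally spaced on the circle $|z-a|=\epsilon$. The corollary applies with $\sigma$ uniform on that circle. On the circle, the mean value property gives
$$G\sigma(z)=\log\frac{|az-1|}{\epsilon}=\frac12\log\big(1+k(|z|^2-1)\big),\qquad k=\frac{a^2-1}{\epsilon^2}>1 .$$
The right side is a concave function of $\log|z|$ that vanishes at $|z|=1$. Its ratio to $\log|z|$ is therefore largest at $z=a-\epsilon$, and
$$\tau_c=\frac{\log\big((a^2-a\epsilon-1)/\epsilon\big)}{\log(a-\epsilon)} .$$
For $a=1.1$ and $\epsilon=0.01$ we get $\tau_c\approx34.7$. At $T=34d$ the error is at least $0.09-o(1)$. At $T=35d$ it is exponentially small in $d$.

This example also shows that a weak mode can be learned before a strong one. Let $u$ be the Green function of $\Omega\setminus\{|z-a|\le\epsilon\}$ with pole at infinity, extended by zero. Its Laplacian in $\Omega$ is a measure with bounded density on the small circle, so $u_\tau=\tau u$ for small $\tau$. Now append two eigenvalues, $1.1$ and $-1.01$, which leaves $\sigma$ unchanged. For small $\tau$ the mode at $-1.01$ has a positive limiting exponent. The mode at $1.1$ is shielded by the ring and has limiting exponent zero.

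## 6 Discussion

For a normal explosive system, the signal-to-noise ratio suggests the exponent $T\log|\lambda_j|$ for mode $j$. The correct exponent $h_j$ subtracts a screening effect of the other modes, and irregularity is the case of complete screening. Although $h_j$ is defined by a combinatorial optimization, Proposition 7.1 computes it to within $\frac12\log(d+1)$ by one matrix inversion.

Our bounds lose polynomial factors, so they do not recover the polynomial rates of stable and marginally stable modes. For a fixed, regular, purely explosive $A$ and $T\to\infty$, the prefactor in [SR19] has better dependence on $T$ and $\delta$. The constant error in Corollary 5.1 concerns OLS; for other estimators, Proposition 4.1 limits only the exponent. We do not treat Jordan blocks, and Theorem 3 does not cover exponentially ill-conditioned eigenbases.

## 7 Appendix

**Proposition 7.1.** Let $K\succeq0$ be a $d\times d$ matrix with principal minors $w(S)$, where $w(\emptyset)=1$. Put $W=\max_Sw(S)$ and $W_j=\max_{S\not\ni j}w(S)$. Then
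$$\frac1{d+1}\frac{W_j}W\le[(I+K)^{-1}]_{jj}\le d\,\frac{W_j}W .$$

*Proof.* Write $K$ as the Gram matrix of vectors $k_1,\dots,k_d$. Then
$$\frac1{[(I+K)^{-1}]_{jj}}=\min_{y_j=1}\Big(\|y\|^2+\Big\|\sum_iy_ik_i\Big\|^2\Big). \tag{7}$$
Suppose $w(S)>0$ and $i\notin S$. Let $\sum_{l\in S}a_{il}k_l$ be the projection of $k_i$ onto the span of $(k_l)_{l\in S}$. The residual has squared norm $w(S\cup i)/w(S)$. Replacing $k_i$ by its projection cannot increase the volume it spans with the vectors indexed by $S\setminus l$. Hence
$$|a_{il}|^2\le w\big((S\setminus l)\cup i\big)/w(S).$$

For the lower bound, let $S\not\ni j$ attain $W_j$, and insert $y=e_j-\sum_{l\in S}a_{jl}e_l$ in (7). The value is at most $1+dW/W_j\le(d+1)W/W_j$.

The upper bound is trivial if $W_j=W$. Otherwise let $S\ni j$ attain $W$. Take any $y$ with $y_j=1$, and put $x=\sum_iy_ik_i$. In the projection of $x$ onto the span indexed by $S$, the coefficient of $k_j$ is $1+\sum_{i\notin S}y_ia_{ij}$. Its modulus is at most $\|x\|\sqrt{w(S\setminus j)/W}$. Therefore
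$$1\le\sqrt{W_j/W}\,\Big(\|x\|+\sum_{i\notin S}|y_i|\Big)\le\sqrt{dW_j/W}\,\big(\|x\|^2+\|y\|^2\big)^{1/2},$$
and (7) gives the claim. ∎

## 8 Probabilistic Inequalities

*Proof of Proposition 3.1.* Let $x$ be one entry of the data, let $y$ be the remaining entries, and let $q(x,y)$ be the joint density. The map from noise to data has determinant one. Shifting entry $a$ of $X_t$ by $s$ shifts $\eta_t$ by $se_a$ and, if $t\le T$, shifts $\eta_{t+1}$ by $-sAe_a$. Hence
$$\iint|q(x+s,y)-q(x,y)|\,dx\,dy\le b(1+\sqrt d\|A\|)|s|\le L|s|.$$

An integrable function $q_0$ on $\mathbb R$ satisfies $\int_x^{x+s}q_0=\int_{-\infty}^x(q_0(\cdot+s)-q_0)$. Lebesgue differentiation then gives
$$\|q_0\|_\infty\le\liminf_{s\downarrow0}s^{-1}\|q_0(\cdot+s)-q_0\|_1 .$$
In particular $\|f\|_\infty\le b$. By Fatou's lemma, $\int\|q(\cdot,y)\|_\infty\,dy\le L$.

We may assume $F_1\not\equiv0$. For almost every $y$, the ratio $|\partial_xF_i/F_i|$ is at most a sum of four terms $|x-w|^{-1}$, one for each root $w$ of $F_i(\cdot,y)$. For every $w\in\mathbb C$,
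$$\int|x-w|^{-1/2}q(x,y)\,dx\le\int q(x,y)\,dx+4\|q(\cdot,y)\|_\infty .$$
Thus $\mathbb E|\partial_xF/F|^{1/2}\le8(1+4L)$. Sum over the $d(T+1)$ entries. ∎

The data have a density, so $\mathbf X$ has full rank almost surely. By Cauchy–Binet, every minor of $\mathbf X\mathbf X'$ or $\mathbf X'\mathbf X$ has degree at most two in each entry. So Proposition 3.1 applies to the coordinates of $\mathbf X^+X_{T+1}$, and to those of $\mathbf X^+v$ and $\Delta v$ for fixed $v$.

It also applies to the determinant of the smaller of the two Gram matrices, whose logarithmic gradient is $2(\mathbf X^+)'$. This gives $\|\mathbf X^+\|\lesssim1$. Second moments give $\|E\|\lesssim1$ and $\|X_1\|\lesssim1$.

**Proposition 8.1.** For every fixed $v\in\mathbb C^d$,
$$\|\Delta v\|^2\asymp v^*(I+Y_T)^{-1}v .$$
If $v$ is a fixed real vector, or if $v=X_{T+1}$, then
$$\|(I-\mathbf X\mathbf X^+)v\|\lesssim\|\mathbf X^+v\|. \tag{8}$$

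*Proof.* Both sides of the first claim split over the real and imaginary parts of $v$, so let $v$ be real. Put $\xi=\mathbf X^+v$ and $r=v-\mathbf X\xi$. When $\mathbf X$ moves with velocity $\dot{\mathbf X}$ and $v$ is held fixed, differentiation gives
$$\dot\xi=-\mathbf X^+\dot{\mathbf X}\xi+\begin{cases}(I-\Pi)\dot{\mathbf X}'Y_T^{-1}v,&T\ge d,\\ (\mathbf X'\mathbf X)^{-1}\dot{\mathbf X}'r,&T<d.\end{cases} \tag{9}$$

For (8) we may assume $r\ne0$, so that $T<d$. Move only $X_1$, with velocity $r/\|r\|$. Since $\mathbf X^+r=0$,
$$\dot\xi_1=\|r\|\,[(\mathbf X'\mathbf X)^{-1}]_{11}\ge\|r\|/\|X_1\|^2 .$$
Proposition 3.1 gives $|\dot\xi_1|\lesssim\|\xi\|$, which proves (8).

The singular value decomposition, the bound $\|\mathbf X^+\|\lesssim1$ and (8) give
$$v'(I+Y_T)^{-1}v\asymp\|\xi\|^2+\|r\|^2\asymp\|\xi\|^2 .$$
By (1) we have $\Delta v=E\xi-Ar$, so $\|\Delta v\|\lesssim\|\xi\|$.

For the converse, use $d\ge2$ to choose a real unit vector $w$ orthogonal to $Y_T^{-1}v$ if $T\ge d$, and to $r$ if $T<d$. Move each $X_t$ with velocity $a_tw$, where $a\in\mathbb R^{T+1}$ is a unit vector. The second term in (9) vanishes. With $\alpha=w'\hat Aw$ and $\xi_0=\xi_{T+1}=0$, the derivative of $w'\Delta v=w'\tilde{\mathbf X}\xi-w'Av$ is
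$$\sum_{t=1}^{T+1}a_t(\xi_{t-1}-\alpha\xi_t).$$
The vector $\xi$ can be recovered from the sequence $(\xi_{t-1}-\alpha\xi_t)$ by backward substitution if $|\alpha|\le1$, and by forward substitution otherwise. In either case the recovery matrix is $T\times T$ with entries of modulus at most one. So some choice of $a$ makes the derivative at least $\|\xi\|/T$.

Proposition 3.1 bounds the whole Jacobian of $\Delta v$ by a tame multiple of $\|\Delta v\|$. Hence $\|\xi\|\lesssim\|\Delta v\|$. ∎

## 9 Comparison of $Y_T$ with the Cauchy Matrix

Let $\mathcal H$ be the space of Laurent series $F(s)=\sum_{k\le T}F_ks^k$ with $\|F\|^2=\sum_k|F_k|^2<\infty$. This is the $L^2$ norm on the unit circle. Define two maps from $\mathcal H$ to $\mathbb C^d$ by
$$X[F]=\sum_{k=0}^TF_kX_{k+1},\qquad (VF)_j=\theta_jF(\lambda_j),$$
where $(VF)_j=0$ if $j$ is not explosive.

**Proposition 9.1.** With the same tame factors for all $F\in\mathcal H$,
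$$\|F\|+\|X[F]\|\asymp\|F\|+\|VF\|. \tag{10}$$
Moreover, $v_j^*(I+Y_T)^{-1}v_j\asymp[(I+K)^{-1}]_{jj}$.

*Proof.* We construct a random diagonal matrix $D$ with
$$\|D\|\lesssim1,\qquad\|D^{-1}\|\lesssim1,\qquad\sup_{\|F\|=1}\|PX[F]-DVF\|\lesssim1. \tag{11}$$

Suppose first that $|\lambda_j|\le1+1/T$. Then $\mathbb E|P_jX_t|^2\le e^2(T+1)\kappa^2$ for $t\le T+1$. The functional $F\mapsto(VF)_j$ has norm at most $|\lambda_j|^{T+1}\le2e$. Take $D_{jj}=1$.

Otherwise $\theta_j^2\ge1/T$. Write
$$P_jX_{k+1}=\lambda_j^k\zeta-y_k,\qquad\zeta=\sum_{i\ge1}\lambda_j^{1-i}P_j\eta_i,\qquad y_k=\sum_{i\ge1}\lambda_j^{-i}P_j\eta_{k+1+i}.$$
The variables $\zeta$ and $y_k$ have second moments at most $(T+1)\kappa^2$. Some entry of $P_j$ has modulus at least $d^{-1/2}$. Conditioning on all the noise except the corresponding entry of $\eta_1$ gives $\mathbb E|\zeta|^{-1/2}\le d^{1/4}(1+4b)$. Hence $D_{jj}=\zeta/\theta_j$ satisfies $|D_{jj}|\asymp1$. Finally,
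$$P_jX[F]-D_{jj}(VF)_j=-\zeta\sum_{k<0}F_k\lambda_j^k-\sum_{k=0}^TF_ky_k,$$
and the first sum has modulus at most $\|F\|/\theta_j$. This proves (11), and (10) follows by the triangle inequality.

Now restrict both maps to the subspace $\{F_T=0\}$. Composing each restricted map with its adjoint gives $Y_T$ and $K$, respectively. Taking adjoints in (11) shows that, with the same tame factors for all $y\in\mathbb C^d$,
$$y^*P(I+Y_T)P^*y\asymp y^*D(I+K)D^*y .$$
Invert these two matrices and compare their $(j,j)$ entries, using $P^{-1}e_j=v_j$. ∎

## 10 Resolvent and Spectrum of $\hat A$

We keep $N,\Pi,c,H,\beta,\varphi,B_S,n$ from the proof of Theorem 2. Put $r=X_{T+1}-\mathbf Xc$, so that $\|r\|\lesssim\|c\|$ by (8). Fix $z\in\Omega$. All constants below are independent of $z$. Define
$$Q=(z-\Pi N)^{-1},\qquad \ell=e_T'Q\mathbf X^+ .$$
Then $\|Q\|\le1/(|z|-1)$ and $\varphi=\varphi(z)=1-e_T'Qc$. As a rational function of the data, $\varphi$ equals one when $X_{T+1}=0$. It is therefore nonzero almost surely, and $R=(z-\hat A)^{-1}$ exists.

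Let $\Xi=\mathbf X^+R=(z-H)^{-1}\mathbf X^+$. The Sherman–Morrison formula gives
$$\Xi=Q\big(\mathbf X^++c\ell/\varphi\big),\qquad e_T'\Xi=\ell/\varphi,\qquad\Xi X_{T+1}=Qc/\varphi. \tag{12}$$

**Proposition 10.1.** We have $\|\Xi\|\lesssim1/(|z|-1)$ and $\|\Delta R\|\lesssim m(z)$.

*Proof.* The difficulty is that $c$ may be exponentially large. We will show that
$$\|c\|\,\|\ell\|\lesssim|\varphi|. \tag{13}$$

Let $W$ be either $\tilde{\mathbf X}$ or $\mathbf XN$. Up to a factor common to both choices, $\det(z-\mathbf X^+W)$ equals $\det((z\mathbf X-W)\mathbf X')$ if $T\ge d$, and $\det(\mathbf X'(z\mathbf X-W))$ if $T<d$. A given data entry appears in only one row of $\mathbf X$ and one row of $z\mathbf X-W$. By Cauchy–Binet these determinants have degree at most two in that entry. So Proposition 3.1 applies to $\varphi$.

Assume $c\ne0$, and let $w$ be a real unit vector in the range of $\mathbf X$. Replace $\mathbf X$ by $\mathbf X+\varepsilon wc'$, keeping $X_{T+1}$ fixed. Since $c$ lies in the row space of $\mathbf X$, the row and column spaces are unchanged for small $\varepsilon$. Hence $\Pi$, $Q$ and $\mathbf Xc$ are unchanged. Differentiating at $\varepsilon=0$ gives
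$$\dot c=-\|c\|^2\mathbf X^+w,\qquad\dot\varphi=\|c\|^2\ell w .$$
The velocity $wc'$ has Frobenius norm $\|c\|$, and $\ell$ vanishes on the orthogonal complement of the range of $\mathbf X$. Thus $\|c\|\|\ell\|\le2\|\nabla\varphi\|\lesssim|\varphi|$, which is (13). The bound on $\Xi$ now follows from (12).

Let $J=I-\mathbf X\mathbf X^+$. Then $J\hat A=re_T'\mathbf X^+$, so $zJR=J+r\ell/\varphi$. By (8) and (13), $\|JR\|\lesssim1$. Finally, (1) gives $\Delta R=E\Xi-AJR$. ∎

We compare both $\varphi$ and $B_S$ with the following extremal quantity, a version of the Christoffel function:
$$\mathcal C(z)=\max_p\frac{|p(z)|}{\|p\|+\|X[p]\|}.$$
The maximum is over nonzero complex polynomials of degree at most $T$. We identify a vector $\xi\in\mathbb C^T$ with the polynomial $\xi(s)=\sum_t\xi_ts^{t-1}$.

**Proposition 10.2.** We have
$$m(z)^{-2}\,\mathcal C(z)\lesssim|z^T\varphi(z)|/\beta\lesssim m(z)\,\mathcal C(z).$$

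*Proof.* For the upper bound, take $\xi=Qc$ and $p(s)=\varphi(z)s^T+(s-z)\xi(s)$. Since $\xi_T=1-\varphi$, this polynomial is monic, and its lower coefficients form the vector $(N-z)\xi$. Using $\mathbf X\Pi=\mathbf X$, we get
$$p(z)=z^T\varphi,\qquad\|p\|\le1+m(z)\|c\|,\qquad X[p]=X_{T+1}-\mathbf X(z-\Pi N)\xi=r .$$
The upper bound follows from $\|r\|\lesssim\|c\|$.

For the lower bound, let $p$ attain $\mathcal C(z)$, normalized so that $p(z)=z^T$. Put
$$a=\|p\|+\|X[p]\|=|z|^T/\mathcal C(z).$$
Cauchy–Schwarz gives $a\ge\|p\|\ge(T+1)^{-1/2}$. Write $s^T-p(s)=(s-z)\xi(s)$. Taking norms on the unit circle gives $\|\xi\|\le(1+a)/(|z|-1)$.

Since $\tilde{\mathbf X}-\hat A\mathbf X=E(I-\Pi)$,
$$X_{T+1}-X[p]=(\tilde{\mathbf X}-z\mathbf X)\xi=(\hat A-z)\mathbf X\xi+E(I-\Pi)\xi .$$
Multiply by $\Xi$ and use (12):
$$Qc/\varphi=\Xi X[p]-\Pi\xi+\Xi E(I-\Pi)\xi .$$
By Proposition 10.1, $\|Qc\|/|\varphi|\lesssim a\,m(z)/(|z|-1)$. The identities $1=\varphi+e_T'Qc$ and $c=(z-\Pi N)Qc$ give $\beta\le|\varphi|+(|z|+2)\|Qc\|$. Therefore $\beta/|\varphi|\lesssim m(z)^2a$, which is the lower bound. ∎

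**Proposition 10.3.** If $S$ is a ground state and $B_S(z)\ne0$, then
$$m(z)^{-1}|z^TB_S(z)|\lesssim\mathcal C(z)\lesssim n(z)\,|z^TB_S(z)| .$$

*Proof.* The function $F(s)=s^TB_S(s)$ belongs to $\mathcal H$. It has modulus one on the unit circle and modulus $e^{U_S}$ on $\Omega$.

By the second condition in (2), $|F(\lambda_i)|\le1$ for every explosive $i$. So (10) gives $\|X[F]\|\lesssim1$. The polynomial part $p$ of $F$ satisfies
$$\|p\|\le1,\qquad X[p]=X[F],\qquad|F(z)-p(z)|\le1/\theta(z)\le m(z).$$
Thus $|F(z)|\lesssim\mathcal C(z)+m(z)$. The constant polynomial shows that $1\lesssim\mathcal C(z)$, and the lower bound follows.

For the upper bound, let $p$ be any polynomial of degree at most $T$. On $|s|\ge1$, including infinity, $p/F$ is analytic apart from at most simple poles at the $\lambda_j$ with $j\in S$. By the first condition in (2), its residues $a_j$ satisfy
$$|a_j|=\theta_j^2|p(\lambda_j)|\,e^{-U_{S\setminus j}(\lambda_j)}\le\theta_j|(Vp)_j| .$$
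The function
$$\Psi(s)=\frac{p(s)}{F(s)}-\sum_{j\in S}\frac{a_j}{s-\lambda_j}$$
has only nonpositive powers in its Laurent series. Since $1/(s-\lambda_j)$ has norm $1/\theta_j$ on the unit circle, $\|\Psi\|\le\|p\|+\sqrt d\,\|Vp\|$. Also $|\Psi(z)|\le\|\Psi\|\,|z|/\theta(z)\le m(z)\|\Psi\|$. Adding the poles back gives
$$|p(z)/F(z)|\le L^C\,n(z)\,\big(\|p\|+\|Vp\|\big).$$
Apply (10) and maximize over $p$. ∎

## 11 The High-Dimensional Limit

**Proposition 11.1.** Under Assumption 3, problem (6) has a unique solution, and $u_\tau$ is continuous in $z$ and nondecreasing in $\tau$. For any sequence of ground states $S$ and any test function $\chi$,
$$\frac1d\sum_{j\in S}\chi(\lambda_j)\to\int\chi\,d\mu_\tau,\qquad\max_j\Big|\frac{h_j}d-u_\tau(\lambda_j)\Big|\to0 .$$

*Proof. Convergence of potentials.* The kernel
$$g_\varepsilon(z,w)=\frac12\log\Big(1+\frac{\theta(z)^2\theta(w)^2}{\max(|z-w|,\varepsilon)^2}\Big)$$
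is continuous on $\mathbb C^2$ and vanishes off $\Omega^2$. It satisfies $0\le g-g_\varepsilon\le\log^+(\varepsilon/|z-w|)$.

Given $z$, let $\lambda_j$ be the nearest explosive eigenvalue. Then $|z-\lambda_i|\ge|\lambda_i-\lambda_j|/2$ for every explosive $i$. Apply weak convergence to the bounded lower semicontinuous function $1_\Omega(w)\min(k,\log^+(\varepsilon/|z-w|))$, and let $k\to\infty$. This gives
$$\sup_z\int_\Omega\log^+\frac{\varepsilon}{|z-w|}\,d\sigma(w)\le\omega(2\varepsilon).$$
Thus, for every $0\le\mu\le\sigma$, the potential $G\mu$ is a uniform limit of continuous functions. It is bounded because $\sigma$ has compact support.

Suppose that $\frac1d\sum_{j\in S}\delta_{\lambda_j}\to\mu$ along a subsequence, and put $u=\tau\log^+|z|-G\mu$. Then $\mu\le\sigma$. The potentials for the kernel $g_\varepsilon$ converge uniformly on compact sets. The discrete and limiting truncation errors are asymptotically at most $\omega(\varepsilon)$ and $\omega(2\varepsilon)$. Hence
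$$\max_j\big|d^{-1}U_{S\setminus j}(\lambda_j)-u(\lambda_j)\big|\to0. \tag{14}$$

*Existence.* Let $\mu$ be a subsequential limit of ground states. By (2) and (14), $u\ge0$ on $\operatorname{supp}\mu$ and $u\le0$ on $\operatorname{supp}(\sigma-\mu)$. The function $u$ is harmonic on $\Omega\setminus\operatorname{supp}\mu$, vanishes on the closed unit disc, and tends to $+\infty$ at infinity. By the minimum principle, $u\ge0$ everywhere. So $\mu|_\Omega$ solves (6).

*Uniqueness and monotonicity.* Let $(\mu,u)$ and $(\tilde\mu,\tilde u)$ solve (6) for parameters $\tau\le\tilde\tau$. On the open set $\{u>\tilde u\}\subset\Omega$ we have $u>0$. On that set, therefore,
$$\nabla^2(u-\tilde u)=2\pi(\sigma-\tilde\mu)\ge0 .$$
The function $u-\tilde u$ is bounded above and vanishes on the boundary of the set. Apply the maximum principle to $u-\tilde u-\varepsilon\log|z|$ and let $\varepsilon\downarrow0$. This shows that the set is empty, so $u\le\tilde u$.

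For $\tau=\tilde\tau$, symmetry gives $u=\tilde u$, and taking Laplacians gives $\mu=\tilde\mu$. Every subsequential limit of ground states therefore equals $\mu_\tau$ on $\Omega$, which proves the first limit.

*Exponents.* Take any sequence of indices $j=j(d)$. Let $S$ be a ground state, and let $S'$ be a ground state of the spectrum with $\lambda_j$ deleted. Definition 1 gives
$$U_{S'}(\lambda_j)\le h_j\le\max\big(0,U_{S\setminus j}(\lambda_j)\big).$$
Deleting one eigenvalue preserves $\sigma$ and the clustering condition, so $S'$ also converges to $\mu_\tau$ on $\Omega$. By (14) and $u_\tau\ge0$, both bounds equal $d\,u_\tau(\lambda_j)+o(d)$. Since the sequence $j(d)$ was arbitrary, the second limit follows. ∎

## 12 Optimality of the Exponent

*Proof of Proposition 4.1.* Let $\varepsilon=(\gamma/L)^{C_0}$ and $M\in\mathcal B$.

*Perturbation bounds.* On each circle $|z-\lambda_i|=\gamma/2$ we have $\|(z-A)^{-1}\|\le2\kappa/\gamma$. By the resolvent identity, the corresponding spectral projection of $M$ is within $4\kappa^2\varepsilon/\gamma$ of $v_iP_i$. So $M$ has exactly one eigenvalue $\lambda_i(M)$ inside the circle. The Bauer–Fike theorem gives $|\lambda_i(M)-\lambda_i|\le\kappa\varepsilon$.

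Applying the projection to $v_i$ and to $P_i$ gives a unit right eigenvector $v_i(M)$ and a left eigenvector $l_i(M)$. They lie within $8\kappa^3\varepsilon/\gamma$ of $v_i$ and $P_i$, respectively. For large $C_0$, the value of $L$ for $M$ is thus at most $4L$.

The second formula for $g$ in Table 1 shows that each term of $\Phi_T$ changes by at most $(L/\gamma)^C\varepsilon$ when $A$ is replaced by $M$. For large $C_0$, every $\Phi_T(S)$ then changes by at most one, and $h_j$ changes by at most two.

*Two posterior samples.* Let $s=\varepsilon/(10d)$. Draw the true matrix $A_1$ by adding independent $N(0,s^2)$ variables to the entries of $A$. Markov's inequality gives $\mathbb P(A_1\in\mathcal B)\ge0.99$.

Given the data, the rows of $A_1$ are independent Gaussian vectors with covariance $W^2$, where $W=(s^{-2}I+Y_T)^{-1/2}$. Let $\bar A$ be the posterior mean, and let $A_2$ be a second, conditionally independent posterior sample. Then
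$$A_1=\bar A+G_1W,\qquad A_2=\bar A+G_2W,$$
where $G_1,G_2$ are standard Gaussian matrices, independent of each other and of the data.

On the event $\{A_1\in\mathcal B\}$ put $x=Wv_j(A_1)$. Each of the following fails on that event with probability at most $1/(50d^2)$.

- $\|G_2-G_1\|\le10d^2$, by Markov's inequality.
- $\|x\|\ge sL^{-C}e^{-h_j}$. This follows from $W^2\succeq s^2(I+Y_T)^{-1}$ and from (4), applied conditionally on $A_1$.
- $|P_j(G_2-G_1)x|\ge\|x\|/(100d^2)$. Given $G_1$ and the data, the real or the imaginary part of this variable is Gaussian with variance at least $\|x\|^2/2$.

Suppose that all three hold and that $A_1,A_2\in\mathcal B$. We have the exact identity
$$\big(\lambda_j(A_2)-\lambda_j(A_1)\big)\,l_j(A_2)v_j(A_1)=l_j(A_2)(G_2-G_1)x .$$
For large $C_0$ we have $|l_j(A_2)v_j(A_1)|\le2$ and $\|l_j(A_2)-P_j\|\le1/(2000d^4)$. Therefore
$$|\lambda_j(A_2)-\lambda_j(A_1)|\ge\frac{\|x\|}{400d^2}\ge2\rho,\qquad\rho:=(\gamma/L)^Ce^{-h_j},$$
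for a suitable universal $C$.

*Conclusion.* Let $\check\lambda$ be any function of the data, and set
$$p=\mathbb P\big(A_1\in\mathcal B,\ |\check\lambda-\lambda_j(A_1)|<\rho\big).$$
By conditional independence and Jensen's inequality, this event holds for both $A_1$ and $A_2$ with probability at least $p^2$. When it does, one of the three conditions above fails. Hence $p^2\le3/(50d^2)$, and so $p\le1/(4d)$.

Summing over the $d$ eigenvalues of $\check A$ gives
$$\mathbb P\big(A_1\in\mathcal B,\ \operatorname{dist}(\lambda_j(A_1),\operatorname{spec}\check A)<\rho\big)\le\tfrac14 .$$
Since $\mathbb P(A_1\in\mathcal B)\ge0.99$, there is some $M\in\mathcal B$ under which this distance is below $\rho$ with probability less than $1/3$. ∎
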